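\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Mc{\mathcal{M}}
\def\Oc{\mathcal{O}}
\def\Rc{\mathcal{R}}
\def\Uc{\mathcal{U}}
\def\Kc{\mathcal{K}}
\def\Xc{\mathcal{X}}
\def\Yc{\mathcal{Y}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\def\no{\noindent}
\def\ep{\hfill$\Box$\medskip}
\def\proof{\noindent{\bf Proof. }}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}

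\title{Regularity and generic number of maps for multi-dimensional martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a partial regularity theorem for martingale optimal transport in any dimension. For marginals with H\"older densities, near almost every non-degenerate point, an optimal plan consists of finitely many $C^{1,\alpha}$ diffeomorphisms, generated by a classical solution of an elliptic system of $d+1$ Monge--Amp\`ere equations. We then show that the weights of these maps are stable under perturbations of the marginals that are small in weighted total variation and otherwise arbitrary. This disproves De March's conjecture that, on the line, two maps suffice for almost all marginals. For every non-trivial analytic cost on the line, generic marginals allow no better bound on the number of maps than the worst ones.
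\end{abstract}

\section{Introduction}

Martingale optimal transport computes the extreme prices of a derivative among all the models that fit the prices of vanilla options. This point of view goes back to Hobson \cite{H}, and became a transport problem with Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. One maximizes $\P[c]$ over the set $\Mc(\mu,\nu)$ of martingale couplings of two probability measures on $\R^d$. By Strassen \cite{Str}, such couplings exist exactly when $\mu\preceq\nu$ in the convex order.

A martingale has to split the mass that it moves, so an optimal plan is at best described by several maps. On the line, two maps are enough for the distance cost, see Hobson \& Neuberger \cite{HN}, and when $c_{xyy}>0$, see Beiglb\"ock \& Juillet \cite{BJ} and Henry-Labord\`ere \& Touzi \cite{HT}. An example with three maps is given in \cite{BJ}. In higher dimension, Ghoussoub, Kim \& Lim \cite{GKL} conjectured that $d+1$ maps are enough for the distance cost. De March \cite{DMloc} showed that the kernel at $x$ lives on a set where $c_x(x,\cdot)$ agrees with an affine map. Starting from such a set, he built marginals for which it is the support of an optimal kernel, which refuted that conjecture. In these counterexamples the marginals are tailored to the solution.

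The numerical study of De March \cite{DM} raises two questions about marginals that are not tailored. The first one is regularity. His estimate of the entropic error assumes that the dual optimizers are smooth with a non-degenerate Hessian. He notes that no available theory can check this, and suggests that a Monge--Amp\`ere equation should govern the unregularized limit. The second one is the number of maps. All his one-dimensional experiments, including the cost $\sin(8xy)$, produce at most two maps, and he conjectures in \cite[Section 7.2.1]{DM} that this happens for almost all $\mu,\nu$.

In classical optimal transport, regularity is well understood. Caffarelli \cite{Caf} treated convex targets. Figalli \& Kim \cite{FK} and De Philippis \& Figalli \cite{DPF} proved that, for twisted non-degenerate costs, the optimal map is smooth outside a closed null set. Goldman \& Otto \cite{GO} and Otto, Prod'homme \& Ried \cite{OPR} gave a variational proof by harmonic approximation. The first approach uses the comparison principle for a scalar equation, and the second one builds competitors. Neither transfers directly, because the martingale problem leads to a system, and because competitors have to be martingales. We are not aware of an earlier regularity theorem for the optimal maps between given marginals when $d\ge2$.

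This paper addresses both questions. Theorem \ref{thm:reg} states that almost every non-degenerate point of an optimal plan has a neighborhood on which the plan is a finite union of regular graphs. Corollary \ref{cor:global} gives a twist condition on the cost under which the singular set is closed and negligible. Theorem \ref{thm:stab} states that, on the regular set, the kernels themselves are stable under rough perturbations of the marginals. This differs from the stability of the value and of the plan, studied by Backhoff-Veraguas \& Pammer \cite{BP}, Wiesel \cite{W}, Br\"uckerhoff \& Juillet \cite{BrJ} and Mattesini \& Wiesel \cite{MW}. Weak convergence cannot see the number of maps, as plans with $d+1$ maps may converge to a plan with many more. Theorem \ref{thm:maps} and Corollary \ref{cor:line} then disprove the two-map conjecture, and identify the analytic costs for which its conclusion holds.

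The main tool is a Caccioppoli inequality for the vector of dual variables, obtained by using this vector as a test function in the martingale constraint. It requires no competitor. We insert it in the classical blow-up scheme for elliptic systems, see Evans \cite{E}, and the overall plan of linearization followed by a Campanato iteration is that of \cite{GO}. The inequality tolerates an error which is only a small measure. This allows a stopping time argument, in the spirit of the $W^{2,p}$ estimates of Caffarelli \cite{Caf2}, which gives the stability theorem.

Section \ref{sect:prelim} sets up the problem. Sections \ref{sect:reg} and \ref{sect:maps} state the results on regularity and on the number of maps. Their proofs are in Section \ref{sect:proofs}, and Section \ref{sect:examples} applies them to explicit costs.

\bigskip
\no{\bf Notation}\quad The dimension $d\ge1$ and the exponent $\alpha\in(0,1)$ are fixed. The ball $B_r(x)$ is closed, and a convex body is a compact convex set with non-empty interior. For $y\in\R^d$ we set $\hat y:=(1,y)\in\R^{d+1}$. An affine map of $\R^d$ is written $y\mapsto p\hat y$ with $p\in\R^{d\times(d+1)}$, and its linear part $p'$ consists of the last $d$ columns of $p$. For $u:\R^d\to\R^{d+1}$ and $b\in\R^{d+1}$, we define $\nabla u\,b:=\nabla(u\cdot b)$ and $D^2u\,b:=D^2(u\cdot b)$. The Jacobian matrix of $y\mapsto c_x(x,y)$ is $c_{xy}$.

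For $\Gamma\subset\R^d\times\R^d$ we write $\Gamma_x:=\{y:(x,y)\in\Gamma\}$. The kernel of a measure $\P$ given its first coordinate is $\P_x$. For a signed measure $m$ and probability measures $m_1,m_2$ on $\R^d$,
$$\|m\|:=\int(1+|y|)\,|m|(dy),\qquad \dd(m_1,m_2):=\sup\big\{m_1[\phi]-m_2[\phi]:|\phi|\le1,\ \mathrm{Lip}(\phi)\le1\big\}.$$

\section{Preliminaries}\label{sect:prelim}

The cost $c:\R^d\times\R^d\to\R$ is continuous, and $C^\infty$ outside the diagonal. A \emph{martingale plan} is a finite non-negative measure $\P$ with finite first moment such that $\P_x$ has barycenter $x$ almost everywhere. It is \emph{optimal} if $c$ is $\P$-integrable and $\P[c]\ge\Q[c]$ for every martingale plan $\Q$ that has the same marginals and integrates $c$. A martingale plan $\P'\le\P$ is optimal whenever $\P$ is, since a competitor $\Q'$ for $\P'$ gives the competitor $\P-\P'+\Q'$ for $\P$. We say that $\P$ is \emph{carried by $k$ maps} if $\supp\P_x$ has at most $k$ points almost everywhere.

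The dual problem minimizes $\mu[\varphi]+\nu[\psi]$ under the constraint $\varphi(x)+\psi(y)+h(x)\cdot(y-x)\ge c(x,y)$. We gather the variables that depend on $x$ in the vector $u:=(\varphi-h\cdot x,h)$, so that the constraint becomes
$$\Delta(x,y):=u(x)\cdot\hat y+\psi(y)-c(x,y)\ge0.$$
If $\Delta(x,y)=0$ and $u$ is differentiable at $x$, then
\begin{equation}\label{eq:foc}
c_x(x,y)=\nabla u(x)\,\hat y .
\end{equation}

\begin{Definition}\label{def:trans}
{\rm(i)} A compact set $S\subset\R^d$ surrounds $x$ if $x\in\conv S$, and $x$ is not a convex combination of $d$ or fewer points of $S$. It surrounds a set if it surrounds all its points.

\no{\rm(ii)} Let $y_1,\dots,y_k$ be distinct. The configuration $(x;y_1,\dots,y_k)$ is transversal, with $k$ targets and matrix $p$, if $\{y_1,\dots,y_k\}$ surrounds $x$ and, for all $i$,
$$c_x(x,y_i)=p\hat y_i\quad\mbox{and}\quad\det\big(c_{xy}(x,y_i)-p'\big)\ne0.$$
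\end{Definition}

These are the configurations of \cite[Theorem 2.2 (ii)]{DMloc}, in general position. When $d=1$, a line crosses the graph of $c_x(x,\cdot)$ transversally at the points $y_i$, which differ from $x$ and lie on both sides of it.

\section{Regularity}\label{sect:reg}

\subsection{The Monge--Amp\`ere system}

\begin{Definition}\label{def:reg}
A point is regular for $\P\in\Mc(\mu,\nu)$ if it lies in an open ball $W$ for which there are $u\in C^{2,\alpha}(W,\R^{d+1})$ and $C^{1,\alpha}$ diffeomorphisms $T_1,\dots,T_k$ from $W$ onto disjoint open sets, such that:

\no{\rm(i)} $\mu$ and $\nu$ have positive $C^{0,\alpha}$ densities $f$ on $W$ and $g$ on $\bigcup_iT_i(W)$;

\no{\rm(ii)} for all $x\in W$, the configuration $(x;T_1(x),\dots,T_k(x))$ is transversal with matrix $\nabla u(x)$, and the matrices $A_i:=D^2u\,\hat T_i-c_{xx}(x,T_i)$ are positive definite;

\no{\rm(iii)} $\P_x=\sum_i\lambda_i(x)\delta_{T_i(x)}$ a.e. on $W$, where $\lambda_i:=g(T_i)|\det DT_i|/f$.
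\end{Definition}

The regular points form an open set $\Rc$, on which we always use the continuous version (iii) of the kernel. Differentiating \eqref{eq:foc} along $T_i$ gives $N_i\,DT_i=A_i$, with $N_i:=c_{xy}(x,T_i)-(\nabla u)'$. The first marginal and the martingale constraints therefore read
\begin{equation}\label{eq:MA}
\sum_{i=1}^k\frac{g(T_i)}{|\det N_i|}\,\det\big(D^2u\,\hat T_i-c_{xx}(x,T_i)\big)\,\hat T_i=f(x)\,\hat x .
\end{equation}
As $T_i$ is locally a function of $(x,\nabla u)$, this is a system of $d+1$ equations for the $d+1$ components of $u$. We shall see that it is strongly elliptic, whatever the number $k$ of maps.

\subsection{Partial regularity}

\begin{Definition}\label{def:nondeg}
Let $\Gamma:=\supp\P$. A point $x$ is non-degenerate if

\no{\rm(a)} $\Gamma_x$ is finite and $(x;\Gamma_x)$ is transversal;

\no{\rm(b)} $\Gamma_x\cap\Gamma_{x'}=\emptyset$ for all $x'\ne x$;

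\no{\rm(c)} $\P_x$ charges every point of $\Gamma_x$.
\end{Definition}

Conditions (a) and (b) are the pointwise counterparts of the non-degeneracy and twist conditions of classical transport. Condition (b) is the backward Monge property of Nutz, Wang \& Zhang \cite{NWZ} at the targets of $x$. Condition (c) follows from (a) for $\mu$-a.e. $x$ that has exactly $d+1$ targets.

\begin{Theorem}\label{thm:reg}
Let $\mu\preceq\nu$ be compactly supported, and carried by open sets on which they have positive, locally $\alpha$-H\"older densities $f$ and $g$. Let $\P\in\Mc(\mu,\nu)$ be optimal. Then $\mu$-almost every non-degenerate point is regular. If $f$ and $g$ are $C^\infty$ on these open sets, then $u$, $T_i$ and $\lambda_i$ are $C^\infty$ near every regular point.
\end{Theorem}

We do not assume that a dual optimizer exists, nor that the non-degenerate points have any interior. The next statement only has assumptions on the data. Let $\Xc,\Yc_0,\dots,\Yc_d$ be disjoint convex bodies such that $\Yc:=\bigcup_i\Yc_i$ surrounds $\Xc$. For $x\in\Xc$, let $\Kc_x$ be the set of matrices $p$ such that $p\hat y_j=c_x(x,y_j)$, $0\le j\le d$, for some $y_j\in\Yc_j$ with $x\in\conv\{y_0,\dots,y_d\}$. We say that $c$ is \emph{martingale twisted} on $\Xc\times\Yc$ if, for each $i$, the matrices
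$$c_{xy}(x,y)-p',\qquad x\in\Xc,\quad y\in\Yc_i,\quad p\in\Kc_x,$$
lie in a compact convex set of invertible matrices. For instance, this holds for small balls around any transversal configuration with $d+1$ targets.

\begin{Corollary}\label{cor:global}
Let $c$ be martingale twisted on $\Xc\times\Yc$, and let $\mu,\nu$ be as in Theorem \ref{thm:reg}, with supports in $\Xc$ and $\Yc$. Then the optimal plan is unique, and $\mu$-almost every point is regular, with $k=d+1$.
\end{Corollary}

Theorem \ref{thm:reg} and Corollary \ref{cor:global} are proved in Subsection \ref{ss:reg}.

\begin{Remark}
Near a regular point, define $\psi$ by $\Delta(x,T_i(x))=0$. Differentiating $\partial_y\Delta(x,T_i(x))=0$ gives $\partial_y^2\Delta=N_i^tA_i^{-1}N_i>0$ on the graph of $T_i$. Hence $\det\partial_y^2\Delta=|\det N_i|\,g(T_i)/(\lambda_if)$, which is the equation anticipated in the remarks that follow Theorem 5.5 of \cite{DM}.
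\end{Remark}

\begin{Remark}
Theorem \ref{thm:reg} does not cover kernels whose support fails to surround $x$, nor targets that are shared by several points. We also make no claim of regularity uniform in an entropic parameter.
\end{Remark}

\section{The number of maps}\label{sect:maps}

\subsection{Stability of the kernels}

\begin{Theorem}\label{thm:stab}
Let $\P_n\in\Mc(\mu_n,\nu_n)$ be optimal and converge weakly to $\P\in\Mc(\mu,\nu)$, with $\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0$. Let $\Rc$ be the regular set of $\P$. Then
$$\int_\Rc\dd\big((\P_n)_x,\P_x\big)\,\mu_n(dx)\longrightarrow0 .$$
\end{Theorem}

Theorem \ref{thm:stab} is proved in Subsection \ref{ss:stab}. The measures $\mu_n,\nu_n$ may have singular parts and arbitrary supports. When $k>d+1$, the martingale constraint does not determine the weights from the targets, and the content of the theorem is that the weights cannot oscillate.

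\subsection{Generic marginals}

\begin{Theorem}\label{thm:maps}
Assume that $c$ has a transversal configuration $(x_0;y_1,\dots,y_k)$. Then there are $\mu\preceq\nu$ with $C^\infty$ densities, supported arbitrarily close to $x_0$ and to $\{y_1,\dots,y_k\}$, with the following property. For all $\eps>0$ there is $\eps'>0$ such that, if $\|\mu'-\mu\|+\|\nu'-\nu\|<\eps'$, every optimal $\P'\in\Mc(\mu',\nu')$ satisfies
$$\mu'\big[\{x:\supp\P'_x\mbox{ has at least $k$ points}\}\big]\ge1-\eps .$$
\end{Theorem}

On the line this gives a complete answer. Let $\mathfrak M$ be the set of pairs $\mu\preceq\nu$ of absolutely continuous, compactly supported probability measures on $\R$, with the topology of $\|\cdot\|$.

\begin{Corollary}\label{cor:line}
Let $d=1$, $k\ge2$, and let $c$ be real analytic on $\R^2$ with $c_{xyy}\not\equiv0$. The following are equivalent.

\no{\rm(i)} For a dense set of pairs in $\mathfrak M$, some optimal plan is carried by $k$ maps.

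\no{\rm(ii)} For every pair in $\mathfrak M$, every optimal plan is carried by $k$ maps.

\no{\rm(iii)} There is no transversal configuration with $k+1$ targets.
\end{Corollary}

Theorem \ref{thm:maps} and Corollary \ref{cor:line} are proved in Subsection \ref{ss:maps}.

\begin{Remark}
The meaning of ``almost all'' is left open in \cite{DM}. Condition {\rm(iii)} fails for every $k$ when $c=\sin(8xy)$, see Section \ref{sect:examples}. The conjecture thus fails on a non-empty open set for $\|\cdot\|$, which is also open for any finer topology. This set contains pairs with everywhere positive analytic densities, obtained by convolving $\mu$ and $\nu$ with a narrow Gaussian.
\end{Remark}

\begin{Remark}
The norm in Theorem \ref{thm:maps} cannot be replaced by a Wasserstein distance. Spread $\nu$ barycentrically on the vertices of a fine triangulation, which gives a finitely supported $\nu'\succeq\nu$. Each kernel of an optimal plan in $\Mc(\mu,\nu')$ is a mixture of finitely many martingale kernels with at most $d+1$ atoms. As $\mu$ is atomless, Lyapunov's convexity theorem gives a plan with the same marginals and the same cost which is carried by $d+1$ maps.
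\end{Remark}

\section{Proofs of the results}\label{sect:proofs}

\subsection{Potentials}

In this subsection $\Xc$ is a convex body, and $\Yc$ is a compact set that surrounds it. These sets are disjoint, so $c$ is smooth near $\Xc\times\Yc$.

\begin{Lemma}\label{lem:coer}
There is $\gamma>0$ such that every probability measure $m$ on $\Yc$ whose barycenter $x$ is within distance $\gamma$ of $\Xc$ satisfies
$$\int|b\cdot\hat y|\,m(dy)\ge\gamma|b|\ \mbox{ for all }b\in\R^{d+1},\qquad\mbox{and}\qquad B_{\gamma/2}(x)\subset\conv\supp m .$$
\end{Lemma}

\proof If the inequality fails for every $\gamma$, compactness gives a probability measure on $\Yc$ which is carried by a hyperplane and has its barycenter in $\Xc$. By Carath\'eodory's theorem in this hyperplane, the barycenter is a convex combination of $d$ points of $\Yc$, a contradiction. For a unit vector $e$ we get $\int(e\cdot(y-x))^+dm=\frac12\int|e\cdot(y-x)|\,dm\ge\gamma/2$, which gives the inclusion. \ep

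For $u:\Xc\to\R^{d+1}$, let $\psi^u(y):=\sup_{x\in\Xc}\{c(x,y)-u(x)\cdot\hat y\}$. The \emph{contact set} $\Gamma^u$ is the set of $(x,y)\in\Xc\times\Yc$ such that $x$ attains this supremum, and we then call $x$ a contact point of $y$. We define
$$\Uc:=\{u:\ x\in\conv\Gamma^u_x\mbox{ for all }x\in\Xc\}.$$
A \emph{potential} of a martingale plan $\P$ is an element $u\in\Uc$ with $\supp\P\subset\Gamma^u$. The next lemma is a dual attainment result; see Carlier, Malamut \& Sylvestre \cite{CMS} for attainment under other qualification conditions.

\begin{Lemma}\label{lem:pot}
{\rm(i)} The elements of $\Uc$ are uniformly Lipschitz. If $u_n\in\Uc$ converges uniformly to $u$, then limits of points of $\Gamma^{u_n}$ belong to $\Gamma^u$, and $u\in\Uc$.

\no{\rm(ii)} A martingale plan on $\Xc\times\Yc$ is optimal if and only if it has a potential. This is then a potential of all the optimal plans with the same marginals.
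\end{Lemma}

\proof (i) Let $x,x'\in\Xc$ with $|x-x'|\le\gamma/4$, and $b:=u(x')-u(x)$. For $y\in\Gamma^u_x$ we have $b\cdot\hat y\ge c(x',y)-c(x,y)\ge-C|x-x'|$. By Lemma \ref{lem:coer}, this lower bound extends to $B_{\gamma/2}(x)$. Symmetrically, $b\cdot\hat y\le C|x-x'|$ on $B_{\gamma/2}(x')$. Both bounds hold on $B_{\gamma/4}(x)$, so $|b|\le C|x-x'|$, and the convexity of $\Xc$ gives the Lipschitz bound. The other claims follow by passing to the limit, using Carath\'eodory's theorem.

(ii) Let $\P$ have marginals $\mu,\nu$. For $u\in\Uc$ we have $\P[c]\le\mu[u\cdot\hat x]+\nu[\psi^u]$, with equality if and only if $\supp\P\subset\Gamma^u$. It remains to find $u$ with equality when $\P$ is optimal. The martingale plans on $\Xc\times\Yc$ with first marginal $\mu$ form a compact convex set. The minimax theorem gives, as in \cite[Section 3.2]{DM},
$$\P[c]=\inf_{\psi\in C(\Yc)}\Big\{\nu[\psi]+\int\big(c(x,\cdot)-\psi\big)_{\rm conc}(x)\,\mu(dx)\Big\},$$
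where the subscript denotes the concave envelope. Given $\psi$ and $x\in\Xc\subset\interior\conv\Yc$, let $y\mapsto u(x)\cdot\hat y$ support this envelope at $x$. Then $\psi^u\le\psi$ on $\Yc$. The points $y\in\Yc$ where $u(x)\cdot\hat y=c(x,y)-\psi(y)$ belong to $\Gamma^u_x$, and their convex hull contains $x$. So $u\in\Uc$, and $\P[c]=\inf_{u\in\Uc}\{\mu[u\cdot\hat x]+\nu[\psi^u]\}$. Adding a constant vector to $u$ changes neither this functional nor $\Gamma^u$. By (i) and the Arzel\`a--Ascoli theorem, the infimum is attained. \ep

The following lemma removes the excess mass of a perturbed plan. A similar affine correction of the barycenters is used in \cite{MW}.

\begin{Lemma}\label{lem:trim}
Let $\P_n\in\Mc(\mu_n,\nu_n)$ with $\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0$ and $\P_n[\Xc\times\Yc^c]\to0$. There are martingale plans $\P_n'\le\P_n$ on $\Xc\times\Yc$, with marginals $\mu_n'\le\mu$ and $\nu_n'\le\nu$, such that $(\P_n-\P_n')[\Xc\times\R^d]\to0$.
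\end{Lemma}

\proof Let $\phi_n:=d(\mu_n\wedge\mu)/d\mu_n$ and $\chi_n:={\bf1}_\Yc\,d(\nu_n\wedge\nu)/d\nu_n$. For $x\in\Xc$, set
$$e_x:=\int(1-\chi_n)\,\hat y\,d(\P_n)_x,\qquad M_x:=\int\chi_n\,\hat y\otimes\hat y\,d(\P_n)_x .$$
We have $\int_{\Xc\times\R^d}(1-\chi_n)\,d\P_n\to0$, and $|y|$ is uniformly integrable under $(\nu_n)$. Hence $\int_\Xc|e_x|\,d\mu_n\to0$. Let $G_n:=\{x\in\Xc:|e_x|\le\eps_0\}$, for a small constant $\eps_0$. On $G_n$, Lemma \ref{lem:coer} gives $M_x\ge\frac{\gamma^2}2I$. The weight $\omega_x(y):=1+\hat y\cdot M_x^{-1}e_x$ then satisfies $|\omega_x-1|\le C|e_x|\le1$ on $\Yc$, and $\int\chi_n\omega_x\hat y\,d(\P_n)_x=\hat x$. The measure
$$\P_n':={\bf1}_{G_n}(x)\,\phi_n(x)\,\chi_n(y)\,\frac{\omega_x(y)}{1+C|e_x|}\;\P_n$$
has the required properties. \ep

We shall also use the following elementary fact.

\begin{Lemma}\label{lem:inj}
A Lipschitz map $\Phi$ on a convex body, whose Jacobian matrix lies a.e. in a compact convex set $\mathcal C$ of invertible matrices, is injective.
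\end{Lemma}

\proof By mollification, $\Phi(x')-\Phi(x)\in\mathcal C(x'-x)$ for interior points, and then for all points by continuity. \ep

\subsection{Charts and flatness}

\paragraph{Charts.} Fix a transversal configuration $(x_0;y_1,\dots,y_k)$ with matrix $p_0$. The implicit function theorem gives an open set $\Oc\ni(x_0,p_0)$, disjoint open sets $O_i\ni y_i$, and smooth maps $Y_i:\Oc\to O_i$, such that $Y_i(x,p)$ is the only solution in $O_i$ of $c_x(x,y)=p\hat y$. We take these sets so small that the $\hat Y_i(x,p)$ span $\R^{d+1}$ and that, for each $i$, the matrices $c_{xy}(x,y)-p'$ with $(x,p)\in\Oc$, $y\in O_i$ lie in a compact convex set of invertible matrices.

A \emph{chart} consists of a ball $\Xc$ centered at $x_0$ and balls $U_i\subset O_i$ centered at $y_i$, such that $\Yc:=\bigcup_iU_i$ surrounds $\Xc$, and $(x,\nabla u(x))\in\Oc$ whenever $u\in\Uc$ is differentiable at $x\in\interior\Xc$. All sufficiently small balls form a chart. Indeed, by \eqref{eq:foc}, $(\nabla u(x)-p_0)\hat y=c_x(x,y)-p_0\hat y$ is small on $\Gamma^u_x$, and the constant of Lemma \ref{lem:coer} remains valid when the balls shrink. At such a point of differentiability,
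\begin{equation}\label{eq:fiber}
\Gamma^u_x\subset\{Y_i(x,\nabla u(x)):1\le i\le k\}.
\end{equation}
We now fix a chart, and positive functions $f\in C^{0,\alpha}(\Xc)$ and $g\in C^{0,\alpha}(\Yc)$.

\paragraph{Elliptic jets.} We write $J_xq:=(x,\nabla q(x),D^2q(x))$. A jet $J=(x,p,H)$ is \emph{elliptic} if $(x,p)\in\Oc$, $x\in\interior\Xc$, and for all $i$ we have $Y_i:=Y_i(x,p)\in\interior U_i$ and $A_i(J):=H\hat Y_i-c_{xx}(x,Y_i)>0$. On the open set of elliptic jets, let
$$\rho_i(J):=\frac{g(Y_i)\det A_i(J)}{|\det(c_{xy}(x,Y_i)-p')|},\qquad F(J):=\sum_i\rho_i(J)\hat Y_i-f(x)\hat x .$$
The system \eqref{eq:MA} is $F(J_xu)=0$. The map $F$ is a polynomial in $H$ whose coefficients are locally $\alpha$-H\"older in $(x,p)$. Its derivative in $H$ is the operator
\begin{equation}\label{eq:L}
L_JD^2v=\sum_i\rho_i\,\tr\big(A_i^{-1}D^2(v\cdot\hat Y_i)\big)\,\hat Y_i .
\end{equation}
Its symbol $\sum_i\rho_i\,(\xi\cdot A_i^{-1}\xi)\,\hat Y_i\otimes\hat Y_i$ is positive definite for $\xi\neq0$, so $L_J$ is strongly elliptic. For the same reason, the linear map $b\mapsto L_JD^2(b|x|^2)$ is invertible on $\R^{d+1}$. The inverse function theorem then gives the following statement, uniformly for $J_aq$ in a compact set of elliptic jets: if $|F(J_aq)|$ is small, then
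\begin{equation}\label{eq:correct}
F\big(J_a(q+b|\cdot-a|^2)\big)=0\quad\mbox{for some }b\mbox{ with }|b|\le C|F(J_aq)|.
\end{equation}

\paragraph{Approximate solutions.} Let $\P'$ be an optimal plan on $\Xc\times\Yc$ with marginals $\mu'\le f\,dx$ and $\nu'\le g\,dy$. Let $u$ be a potential, and $s:\Yc\to\Xc$ a Borel map with $(s(y),y)\in\Gamma^u$. We set
$$\Pi:=\P'+(s,{\rm id})_\#(g\,dy-\nu'),\qquad\sigma:=(f\,dx-\mu')+s_\#(g\,dy-\nu'),$$
and call $u$ an \emph{approximate solution with defect $\sigma$}. The measure $\Pi$ is carried by $\Gamma^u$, its second marginal is $g\,dy$, and its first marginal is at most $f\,dx+\sigma$. As $\P'$ is a martingale plan, every bounded Borel $\zeta:\Xc\to\R^{d+1}$ satisfies
\begin{equation}\label{eq:mart}
\Big|\int\zeta(x)\cdot\hat y\,d\Pi-\int\zeta\cdot\hat x\,f\,dx\Big|\le C\int|\zeta|\,d\sigma .
\end{equation}

\paragraph{Models.} Fix an elliptic jet $\bar J=(\bar x,\bar p,\bar H)$, and $\tau_0>0$ such that all jets with $|J-\bar J|\le2\tau_0$ are elliptic. From now on, constants depend only on the chart, $c$, $f$, $g$, $\alpha$, $\bar J$ and $\tau_0$. A \emph{model at $a$} is a polynomial $q:\R^d\to\R^{d+1}$ of degree at most two with $|J_aq-\bar J|\le2\tau_0$.

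There is $R_0>0$ such that, for every model at $a$, the jets $J_zq$ with $z\in B_{R_0}(a)$ stay in a fixed compact set of elliptic jets, and the maps $T_i^q(z):=Y_i(z,\nabla q(z))$ are uniformly smooth and uniformly bi-Lipschitz diffeomorphisms from $B_{R_0}(a)$ into $U_i$. The pullback of $g\,dy$ by $T_i^q$ is $\rho_i(J_zq)\,dz$. All radii below are smaller than $R_0/10$. Define
$$E_i(x,z):=\big(q(x)-q(z)\big)\cdot\hat y-c(x,y)+c(z,y),\qquad\mbox{where }y=T_i^q(z).$$
This smooth function vanishes on the diagonal, together with its gradient, and its Hessian in $x$ at $(z,z)$ is $A_i(J_zq)$. Write $A_i:=A_i(J_aq)$. After reducing $R_0$, we have for $x,z\in B_{2r}(a)$:
\begin{equation}\label{eq:E}
E_i\ge\frac{|x-z|^2}C,\qquad|\nabla_xE_i-A_i(x-z)|+|\nabla_zE_i-A_i(z-x)|\le Cr|x-z| .
\end{equation}
Let $u\in\Uc$, $w:=u-q$, and assume that $(x,T_i^q(z))\in\Gamma^u$. Then $x$ minimizes $E_i(\cdot,z)+w(\cdot)\cdot\hat T_i^q(z)$. Comparing $x$ with $z$, and writing the first order condition when $u$ is differentiable at $x$, we get
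\begin{gather}
|x-z|^2/C\le E_i(x,z)\le\Theta_i(x,z):=\big(w(z)-w(x)\big)\cdot\hat T_i^q(z),\label{eq:mono}\\
|\nabla w(x)\,\hat T_i^q(z)|\le C|x-z|.\label{eq:grad}
\end{gather}

\begin{Definition}
Let $u\in\Uc$, let $q$ be a model at $a$, and $t,\eta\in(0,1]$.

\no{\rm(i)} The pair $(u,q)$ is $t$-localized on $B_r(a)$ if the following holds for all $i$ and all $(x,y)\in\Gamma^u$ with $y\in U_i$: if $x\in B_r(a)$ or $y\in T_i^q(B_r(a))$, then $y=T_i^q(z)$ with $|x-z|\le tr$.

\no{\rm(ii)} It is $\eta$-flat on $B_r(a)$ if it is $\frac1{10}$-localized there, $F(J_aq)=0$, and
$$\int_{B_r(a)}|u-q|^2\le\eta^2r^{d+4}.$$
\end{Definition}

\begin{Lemma}\label{lem:apriori}
{\rm(i)} Let $(u,q)$ be $\eta$-flat on $B_r(a)$, and $\delta:=\eta^{2/(d+2)}$. Then $|\nabla w|\le Cr$ a.e. and $|w|\le C\delta r^2$ on $B_r(a)$. For small $\eta$, the pair is $C\sqrt\delta$-localized on $B_{r/2}(a)$.

\no{\rm(ii)} Let $(u,q)$ be $t$-localized on $B_R(a)\supset B_{2r}(a')$, and let $q'$ be a model at $a'$ with $|\nabla q'-\nabla q|\le tR$ on $B_R(a)$. If $tR/r$ is small enough, then $(u,q')$ is $\frac1{10}$-localized on $B_r(a')$.
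\end{Lemma}

\proof (i) The gradient bound follows from \eqref{eq:grad}, from $x\in\conv\Gamma^u_x$, and from Lemma \ref{lem:coer}. Let $Mr^2$ be the maximum of $|w|$ on $B_r(a)$. Then $|w|\ge Mr^2/2$ on a subset of volume at least $(M\wedge1)^dr^d/C$. So $M^2(M\wedge1)^d\le C\eta^2$, and $M\le C\delta$. If $(x,T_i^q(z))\in\Gamma^u$ and one of $x,z$ lies in $B_{r/2}(a)$, then both lie in $B_r(a)$, and \eqref{eq:mono} gives $|x-z|^2\le C\delta r^2$.

(ii) On $B_{2r}(a')$, the maps $T_i^q$ and $T_i^{q'}$ are uniformly bi-Lipschitz diffeomorphisms, and they differ by at most $CtR$. Hence, if a point is the image of $z\in B_{3r/2}(a')$ by one of them, it is the image by the other one of some $z'$ with $|z-z'|\le CtR$. The claim follows. \ep

\subsection{Improvement of flatness}

\begin{Proposition}\label{prop:improve}
There are $\theta\in(0,\frac1{10}]$, $\kappa\in(0,1)$ and $C$ with the following property. Let $u$ be an approximate solution with defect $\sigma$, and let $(u,q)$ be $\eta$-flat on $B_r(a)$, with
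$$|J_aq-\bar J|\le\tau_0,\qquad\eta\le\kappa,\qquad r^\alpha\le\kappa\eta,\qquad\sigma[B_r(a)]\le\eta^2r^d .$$
Then $(u,q')$ is $\theta^\alpha\eta$-flat on $B_{\theta r}(a)$ for a model $q'$ with $|q'-q|\le C\eta r^2$ on $B_r(a)$.
\end{Proposition}

\proof In Steps 1 to 4, balls are centered at $a$, and $T_i:=T_i^q$.

\step1 \emph{The weak equation.} Let $\pi_i$ be the image of the restriction of $\Pi$ to $B_r\times T_i(B_r)$ by the map $(x,T_i(z))\mapsto(x,z)$. Its first marginal is at most $f\,dx+\sigma$. Its second marginal is at most $\rho_i(J_zq)\,dz$, with equality on $B_{4r/5}$ by localization. Also by localization, the $\pi_i$ account for all the mass of $\Pi$ above $B_{4r/5}$. So \eqref{eq:mart} gives, for bounded $\zeta$ supported in $B_{4r/5}$,
\begin{equation}\label{eq:weak}
\Big|\sum_i\int\big(\zeta(z)-\zeta(x)\big)\cdot\hat T_i(z)\,d\pi_i-\int\zeta(z)\cdot F(J_zq)\,dz\Big|\le C\sup|\zeta|\;\sigma[B_r].
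\end{equation}
This only uses that $(u,q)$ is $\frac1{10}$-localized. As $F(J_aq)=0$, we also have $|F(J_zq)|\le Cr^\alpha$ on $B_r$. Finally, Lemma \ref{lem:apriori} gives $|w|\le Cr^2$ on $B_r$, so that
\begin{equation}\label{eq:L2}
\int\big(|w(x)|^2+|w(z)|^2\big)\,d\pi_i\le C\int_{B_r}|w|^2+Cr^4\sigma[B_r]\le C\eta^2r^{d+4}.
\end{equation}

\step2 \emph{The Caccioppoli inequality.} Let $0\le\chi\le1$ be equal to $1$ on $B_{3r/5}$ and supported in $B_{4r/5}$, with $|\nabla\chi|\le C/r$. For $\zeta:=\chi^2w$ we have the identity
$$\chi^2(x)\,\Theta_i(x,z)=\big(\zeta(z)-\zeta(x)\big)\cdot\hat T_i(z)+\big(\chi^2(x)-\chi^2(z)\big)\,w(z)\cdot\hat T_i(z).$$
By \eqref{eq:mono}, $|x-z|^2\le C\Theta_i\le C(|w(x)|+|w(z)|)$ holds $\pi_i$-a.e. The last term of the identity is therefore at most
$$C\Big(\chi(x)\frac{|x-z|}r+\frac{|x-z|^2}{r^2}\Big)|w(z)|\le\frac12\chi^2(x)\Theta_i+\frac C{r^2}\big(|w(x)|^2+|w(z)|^2\big).$$
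We integrate, sum over $i$, and use \eqref{eq:weak} and \eqref{eq:L2}:
\begin{equation}\label{eq:cacc}
\sum_i\int_{\{x\in B_{3r/5}\}}\big(\Theta_i+|x-z|^2\big)\,d\pi_i\le C\eta^2r^{d+2}+Cr^\alpha\int_{B_r}|w|+Cr^2\sigma[B_r]\le C\eta^2r^{d+2}.
\end{equation}

\step3 \emph{Gradient bounds.} By \eqref{eq:grad} and Lemma \ref{lem:coer}, applied to the kernels of $\P'\le\Pi$, the integral $\int_{B_{r/2}}|\nabla w|^2d\mu'$ is bounded by a multiple of \eqref{eq:cacc}. The absolutely continuous measure $f\,dx-\mu'$ is at most $\sigma$, and $|\nabla w|\le Cr$. Thus
\begin{equation}\label{eq:H1}
\int_{B_{r/2}}|\nabla w|^2\le C\eta^2r^{d+2}.
\end{equation}
The first marginal of $\pi_i$ may oscillate, so we shall linearize in the variable $z$. On $B_{r/2}$, consider the Lipschitz function
$$w_i(z):=\min_{x\in B_r}\big\{E_i(x,z)+w(x)\cdot\hat T_i(z)\big\}.$$
For $\pi_i$-a.e. $(x,z)$ with $z\in B_{r/2}$, the point $x$ lies in $B_{3r/5}$ and attains this minimum, and $w_i$ is differentiable at $z$. Then $w(z)\cdot\hat T_i(z)-w_i(z)=\Theta_i-E_i\in[0,\Theta_i]$, and by \eqref{eq:E},
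\begin{equation}\label{eq:envelope}
|\nabla w_i(z)-A_i(z-x)|\le Cr|x-z|+C|w(x)|.
\end{equation}
Since the density of $z$ is bounded below, \eqref{eq:L2} and \eqref{eq:cacc} give
\begin{equation}\label{eq:wi}
\int_{B_{r/2}}\big(|\nabla w_i|^2+|w\cdot\hat T_i-w_i|\big)\le C\eta^2r^{d+2}.
\end{equation}

\step4 \emph{Linearization.} Let $\zeta:=\zeta_0((\cdot-a)/r)$, with $\zeta_0$ smooth and supported in $B_{1/2}(0)$. We have
$$\big(\zeta(z)-\zeta(x)\big)\cdot\hat T_i(z)=\big(\nabla\zeta(z)\hat T_i(z)\big)\cdot(z-x)+O\big(|x-z|^2/r^2\big),$$
and, $\pi_i$-a.e., the remainder vanishes unless $x\in B_{3r/5}$. We insert this in \eqref{eq:weak} and replace $z-x$ by means of \eqref{eq:envelope}. By \eqref{eq:L2}, \eqref{eq:cacc} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lin}
\Big|\sum_i\int\big(\nabla\zeta\,\hat T_i\big)\cdot A_i^{-1}\nabla w_i\;\rho_i(J_zq)\,dz\Big|\le C_{\zeta_0}\big(\eta^2+r\eta+r^\alpha\big)r^d .
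\end{equation}

\step5 \emph{Compactness.} Balls are now centered at $0$, unless a center is written. The interior estimates for strongly elliptic systems with constant coefficients give a constant $C_0$ with the following property. If $|J-\bar J|\le\tau_0$, $L_JD^2v=0$ in $\interior B_{1/2}$ and $\int_{B_{1/2}}|v|^2\le1$, then the second order Taylor polynomial $\tilde v$ of $v$ at $0$ satisfies
$$L_JD^2\tilde v=0,\qquad\sup_{B_1}|\tilde v|\le C_0,\qquad\int_{B_\theta}|v-\tilde v|^2\le C_0\theta^{d+6}\quad\mbox{for }\theta\le\tfrac1{10}.$$
We fix $\theta\le\frac1{10}$ with $C_0\theta^2\le\theta^{2\alpha}/2$. Suppose that the conclusion, with $C=C_0+1$, fails along a sequence of data for which $\kappa\to0$. We omit the index of the sequence. Then $\eta$, $r$ and $r^\alpha/\eta$ tend to $0$, and we may assume that $J_aq\to J$. Let $Y_i$, $A_i$ and $\rho_i$ now be those of $J$.

By \eqref{eq:H1}, a subsequence of $w(a+r\,\cdot)/(\eta r^2)$ converges in $L^2(B_{1/2})$ to some $v$ with $\int_{B_{1/2}}|v|^2\le1$. By \eqref{eq:wi}, $w_i(a+r\,\cdot)/(\eta r^2)$ converges to $v\cdot\hat Y_i$ in $L^1$, and its gradient converges weakly in $L^2$. We divide \eqref{eq:lin} by $\eta r^d$ and pass to the limit:
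$$\sum_i\rho_i\int\nabla(\zeta_0\cdot\hat Y_i)\cdot A_i^{-1}\nabla(v\cdot\hat Y_i)=0 .$$
By \eqref{eq:L}, this means $L_JD^2v=0$. Let $q'':=q+\eta r^2\tilde v((\cdot-a)/r)$. Then
$$F(J_aq'')=\eta\,L_{J_aq}D^2\tilde v+O\big(\eta^2+(\eta r)^\alpha\big)=o(\eta).$$
By \eqref{eq:correct}, $F(J_aq')=0$ for $q':=q''+b|\cdot-a|^2$ and some $b=o(\eta)$. Eventually $q'$ is a model, $|q'-q|\le(C_0+1)\eta r^2$ on $B_r(a)$, and
$$\int_{B_{\theta r}(a)}|u-q'|^2\le\big(C_0\theta^{d+6}+o(1)\big)\eta^2r^{d+4}\le(\theta^\alpha\eta)^2(\theta r)^{d+4}.$$
By Lemma \ref{lem:apriori} (i), $(u,q)$ is $o(1)$-localized on $B_{r/2}(a)$. By part (ii), $(u,q')$ is eventually $\frac1{10}$-localized on $B_{\theta r}(a)$. The conclusion therefore holds, a contradiction. \ep

We now describe the points where the iteration can be started. We say that $\bar x$ is a \emph{good point} of $u\in\Uc$ if $u=\bar q+o(|x-\bar x|^2)$ for a quadratic polynomial $\bar q$ whose jet $\bar J:=J_{\bar x}\bar q$ is elliptic, and if $\bar x$ is the only contact point of each $\bar y_i:=T_i^{\bar q}(\bar x)$.

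\begin{Lemma}\label{lem:start}
Let $\bar x$ be a good point of $u\in\Uc$.

\no{\rm(i)} Assume that $F(\bar J)=0$, let $u_n\in\Uc$ converge uniformly to $u$, and let $\eta\in(0,1]$. For all small $r$ there is $n(r)$ such that, for $n\ge n(r)$ and $a\in B_r(\bar x)$, the pair $(u_n,q_a)$ is $\eta$-flat on $B_r(a)$, where $q_a=\bar q+b_a|\cdot-a|^2$ and $|b_a|\le Cr^\alpha$.

\no{\rm(ii)} Assume that $u$ is an approximate solution whose defect vanishes near $\bar x$. Then $u$ is $C^{2,\alpha}$ near $\bar x$.
\end{Lemma}

\proof By \eqref{eq:fiber}, $\Gamma^u_{\bar x}=\{\bar y_1,\dots,\bar y_k\}$. Let $(x,y)\in\Gamma^u$ with $y\in U_i$. As $\Gamma^u$ is compact, $x\to\bar x$ if and only if $y\to\bar y_i$. In this case $y=T_i^{\bar q}(z)$ with $z\to\bar x$, and \eqref{eq:mono} gives $|x-z|=o(|x-\bar x|+|z-\bar x|)$. Hence
\begin{equation}\label{eq:o1}
(u,\bar q)\mbox{ is $o(1)$-localized on $B_r(\bar x)$ as $r\to0$.}
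\end{equation}

(i) We have $|F(J_a\bar q)|\le Cr^\alpha$, and \eqref{eq:correct} provides $b_a$. Fix a small $t>0$. For small $r$, $(u,\bar q)$ is $t/2$-localized on $B_{3r}(\bar x)$. By Lemma \ref{lem:pot} (i), $(u_n,\bar q)$ is $t$-localized there for large $n$. Lemma \ref{lem:apriori} (ii) shows that $(u_n,q_a)$ is $\frac1{10}$-localized on $B_r(a)$. On this ball $|u_n-q_a|\le\sup|u_n-u|+o(r^2)$, which gives the flatness.

(ii) Apply \eqref{eq:weak} to $\bar q$ and $\zeta=\zeta_0((\cdot-\bar x)/r)$. By \eqref{eq:o1}, the sum on its left is $o(r^d)$, so that $F(\bar J)=0$. We use (i) with $u_n=u$, a small $\eta$, and $r^\alpha\le\kappa\eta$. For each $a\in B_r(\bar x)$ we iterate Proposition \ref{prop:improve}, with $r_j:=\theta^jr$ and $\eta_j:=\theta^{j\alpha}\eta$. The condition $r_j^\alpha\le\kappa\eta_j$ is preserved. The jet of the model moves by at most $C\eta_j$ at step $j$, so it stays within $\tau_0$ of $\bar J$. We obtain quadratic polynomials $q_{a,j}$ with
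$$\int_{B_{r_j}(a)}|u-q_{a,j}|^2\le\eta^2r^{-2\alpha}\,r_j^{d+4+2\alpha},\qquad j\ge0,\quad a\in B_r(\bar x).$$
Campanato's characterization of $C^{2,\alpha}$ \cite{Cam} concludes the proof. \ep

\subsection{Almost every non-degenerate point is regular}\label{ss:reg}

\no{\bf Proof of Theorem \ref{thm:reg}.}

\step1 \emph{Localization.} Let $\Sigma_k$ be the set of non-degenerate points with $k$ targets. By (c), after removing a null set, these points and their targets lie in the open sets where $f$ and $g$ are positive and locally H\"older. Let $x_0\in\Sigma_k$, and take a chart at $(x_0;\Gamma_{x_0})$ inside these open sets. As $\Gamma$ is compact, we may shrink $\Xc$ so that the restriction $\P'$ of $\P$ to $\Xc\times\R^d$ is carried by $\Xc\times\Yc$. This plan is optimal, and we choose a potential $u$ and a selection $s$.

By (b), there is an open set $V$, with $\Gamma_{x_0}\subset V\subset\Yc$, such that $\Gamma\cap(\R^d\times V)\subset\Xc\times V$. The marginals of $\P'$ are thus equal to $f\,dx$ on $\Xc$ and to $g\,dy$ on $V$. So the defect $\sigma$ vanishes near any point $x$ with $\Gamma^u_x\subset V$. Let $\Xc'\subset\Xc$ be an open neighborhood of $x_0$ on which $\Gamma_x\subset V$, and
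$$G:=\{x\in\Xc':\P_x[U_i]>0\mbox{ for all }i\}.$$
By \eqref{eq:fiber} and (c), a.e. point of $\Sigma_k\cap\Xc'$ belongs to $G$. Countably many sets $\Xc'$ cover $\Sigma_k$, so it is enough to prove that a.e. $\bar x\in G$ is regular.

\step2 \emph{Expansion of the contact set.} Let $h$ be the last $d$ components of $u$. The function $\psi:=\psi^u$ is semiconvex on each $U_i$, and
\begin{equation}\label{eq:sub}
c_y(x,y)-h(x)\in\partial\psi(y)\qquad\mbox{for }(x,y)\in\Gamma^u,\ y\in\interior\Yc .
\end{equation}
By the definition of a chart and Lemma \ref{lem:inj}, $x\mapsto c_y(x,y)-h(x)$ is injective on $\Xc$. Hence $y$ has only one contact point when $\psi$ is differentiable at $y$. By Alexandrov's theorem \cite[Theorem 14.25]{V}, $\partial\psi$ has a first order expansion at a.e. point, thus at $\nu$-a.e. point.

Consequently, a.e. $\bar x\in G$ has the following properties. It is a density point of $G$, and $u$ is differentiable at $\bar x$, with $\bar p:=\nabla u(\bar x)$. The set $\Gamma^u_{\bar x}$ consists of the points $\bar y_i:=Y_i(\bar x,\bar p)$, which are the atoms of $\P_{\bar x}$. They lie in $V$, and $\partial\psi$ has a first order expansion at each of them. In particular, $\bar x$ is their only contact point. Set
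$$N_i:=c_{xy}(\bar x,\bar y_i)-\bar p',\qquad Q_i:=D^2\psi(\bar y_i)-c_{yy}(\bar x,\bar y_i)\ge0 .$$
For $(x,y)\in\Gamma^u$ with $y\in U_i$, we have $x\to\bar x$ if and only if $y\to\bar y_i$, and then \eqref{eq:sub} gives
\begin{equation}\label{eq:exp}
N_i^t(x-\bar x)=Q_i(y-\bar y_i)+o\big(|x-\bar x|+|y-\bar y_i|\big).
\end{equation}
As $N_i$ is invertible, $s$ is differentiable at $\bar y_i$ with derivative $(N_i^t)^{-1}Q_i$. The points where a map of $\R^d$ is differentiable with a singular derivative have a negligible image, see \cite[3.1.8 and 3.2.3]{F}. Since $\bar x=s(\bar y_i)$, we may discard one more null set and assume that all $Q_i$ are positive definite.

\step3 \emph{The point $\bar x$ is good.} Let $K_i:=c_{xx}(\bar x,\bar y_i)+N_iQ_i^{-1}N_i^t$. If $u$ is differentiable at $x$ and $y\in\Gamma^u_x\cap U_i$, then \eqref{eq:foc} and \eqref{eq:exp} give
\begin{equation}\label{eq:second}
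(\nabla u(x)-\bar p)\,\hat y=c_x(x,y)-\bar p\hat y=K_i(x-\bar x)+o(|x-\bar x|).
\end{equation}
By Lemma \ref{lem:coer}, $|\nabla u(x)-\bar p|\le C|x-\bar x|$, so we may replace $y$ by $\bar y_i$ on the left. For a.e. $x\in G$, \eqref{eq:second} holds for all $i$ at once. As $\bar x$ is a density point, every unit vector is a limit of $(x-\bar x)/|x-\bar x|$ along such points. Therefore the symmetric matrices $K_i$ satisfy every linear relation satisfied by the vectors $(1,\bar y_i)$. So there is a quadratic polynomial $\bar q$ with
$$\bar q(\bar x)=u(\bar x),\qquad\nabla\bar q(\bar x)=\bar p,\qquad D^2\big(\bar q\cdot(1,\bar y_i)\big)=K_i\quad\mbox{for all }i.$$
Its jet at $\bar x$ is elliptic, because $N_iQ_i^{-1}N_i^t>0$. Now \eqref{eq:second} says that $(\nabla u(x)-\nabla\bar q(x))\hat y=o(|x-\bar x|)$ on $\Gamma^u_x$, at every point of differentiability. By Lemma \ref{lem:coer}, $\nabla u-\nabla\bar q=o(|x-\bar x|)$ a.e. As $u$ is Lipschitz, $u=\bar q+o(|x-\bar x|^2)$.

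\step4 \emph{Conclusion.} The defect vanishes near $\bar x$ by Step 1. By Lemma \ref{lem:start} (ii), $u$ is $C^{2,\alpha}$, with elliptic jets, on an open ball $W_0\ni\bar x$. If $W_0$ is small, the maps $T_i(x):=Y_i(x,\nabla u(x))$ are $C^{1,\alpha}$ diffeomorphisms from $W_0$ into $V\cap U_i$. Let $W\ni\bar x$ be a ball so small that all the contact points of the elements of $T_i(W)$ lie in $W_0$. By \eqref{eq:fiber}, the only contact point of $T_i(x)$ is $x$, for $x\in W$. So the restriction of $\P$ to $W\times\R^d$ is the sum of the measures $(T_i^{-1},{\rm id})_\#(g{\bf1}_{T_i(W)}dy)$. This is (iii) of Definition \ref{def:reg}. Properties (i) and (ii) hold by construction, and $\bar x$ is regular.

Finally, let $f$ and $g$ be smooth. Near a regular point, $F$ is smooth and $F(J_xu)=0$. The difference quotients of $u$ solve linear strongly elliptic systems whose coefficients and right-hand sides are bounded in $C^{0,\alpha}$. The interior Schauder estimates of Douglis \& Nirenberg \cite{DN} give $u\in C^{3,\alpha}$, and then $u\in C^\infty$ by induction. \ep

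\no{\bf Proof of Corollary \ref{cor:global}.} An optimal plan $\P$ exists by compactness. Let $u$ be a potential, differentiable at $x\in\interior\Xc$. Any subset of $\Yc$ whose convex hull contains $x$ meets every $\Yc_i$. Otherwise, the $\Yc_j$ being convex, $x$ would be a convex combination of $d$ points of $\Yc$. By Carath\'eodory's theorem and \eqref{eq:foc}, we deduce that $\nabla u(x)\in\Kc_x$. By Lemma \ref{lem:inj}, $y\mapsto c_x(x,y)-\nabla u(x)\hat y$ is injective on each $\Yc_i$. So $\Gamma^u_x$ has exactly $d+1$ points and is transversal, and for $\mu$-a.e. such $x$ the kernel $\P_x$ charges all of them. This gives (a) and (c).

By Lemma \ref{lem:inj} again, $x\mapsto c_y(x,y)-h(x)$ is injective. By \eqref{eq:sub}, $\nu$-a.e. $y$ has a single contact point $s(y)$. Every optimal plan is therefore equal to $(s,{\rm id})_\#\nu$. Together with (c), this also gives (b) for $\mu$-a.e. $x$, and Theorem \ref{thm:reg} applies. \ep

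\subsection{Rough perturbations}\label{ss:stab}

\no{\bf Proof of Theorem \ref{thm:stab}.} Fix $\eps>0$ and $\bar x\in\Rc$. We prove that all sufficiently small balls $B$ centered at $\bar x$ satisfy
\begin{equation}\label{eq:goal}
\limsup_n\int_B\dd\big((\P_n)_x,\P_x\big)\,\mu_n(dx)\le2\eps\,\mu[B].
\end{equation}
This implies the theorem. Indeed, by Vitali's theorem, finitely many disjoint such balls cover $\Rc$ up to a set of $\mu$-measure $\eps$, and $\dd\le2$.

\step1 \emph{Reduction to approximate solutions.} Let $W,u,T_i,\lambda_i$ be as in Definition \ref{def:reg}. Choose a chart at $(\bar x;T_1(\bar x),\dots,T_k(\bar x))$ with $\Xc\subset W$, $T_i(\Xc)\subset\interior U_i$, $U_i\subset T_i(W)$ and ${\rm diam}\,U_i\le\eps$. Take it so small that $u\cdot\hat y-c(\cdot,y)$ is strictly convex on $\Xc$ for all $y\in\Yc$. Then each $x\in\Xc$ is the only contact point of $T_i(x)$. So $u\in\Uc$ and $\bar x$ is a good point. We have $F(\bar J)=0$ by \eqref{eq:MA}.

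Weak convergence gives $\P_n[\Xc\times\Yc^c]\to0$. The plans $\P_n'$ of Lemma \ref{lem:trim} are optimal, and converge weakly to the restriction of $\P$ to $\Xc\times\R^d$. Let $u_n$ be potentials with $u_n(\bar x)=u(\bar x)$, and let $s_n,\Pi_n,\sigma_n$ be the associated objects. The contact set of any limit point $u_\infty$ of $(u_n)$ contains the graphs of the $T_i$ over $\Xc$. By \eqref{eq:foc}, $\nabla u_\infty=\nabla u$ a.e., so $u_n\to u$ uniformly.

Let $V:=\bigcup_iT_i(\interior\Xc)$. As $V$ is open and $\nu_n'\le\nu$ converges weakly to ${\bf1}_V\nu$, we have $(\nu-\nu_n')[V]\to0$. Also $(\mu-\mu_n')[\Xc]\to0$. If $K\subset\interior\Xc$ is compact, then $s_n^{-1}(K)\subset V$ for large $n$, by Lemma \ref{lem:pot} (i) and \eqref{eq:fiber}. Hence
\begin{equation}\label{eq:sigman}
\sigma_n[K]\longrightarrow0 .
\end{equation}

\step2 \emph{The stopping time.} Let $\tau>0$ be small, and $\eta:=\tau^{d+2}$, so that $\delta=\tau^2$ in Lemma \ref{lem:apriori}. The constants below do not depend on $\tau$, $r$ or $n$. Let $r$ be small enough for Lemma \ref{lem:start} (i), with $r^\alpha\le\kappa\eta$, let $n\ge n(r)$, and $r_j:=\theta^jr$. For $a\in B_r(\bar x)$ we start from $q_{a,0}:=q_a$. We construct models $q_{a,j}$, with $(u_n,q_{a,j})$ $\eta$-flat on $B_{r_j}(a)$, by applying Proposition \ref{prop:improve} as long as
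$${\rm(A)}\quad\sigma_n[B_{r_j}(a)]\le\eta^2r_j^d,\qquad\qquad{\rm(B)}\quad|D^2q_{a,j}-\bar H|\le\tau .$$
This is allowed, because the gradient at $a$ moves by at most $C\eta r_j$ at step $j$, and thus stays within $Cr$ of $\bar p$. Let $j(a)\le\infty$ be the first index at which (A) or (B) fails. For finite $j\le j(a)$ we have $|D^2q_{a,j}-\bar H|\le\tau+C\eta\le2\tau$. We expand the equation $F(J_aq_{a,j})=0$ around $\bar J$, and use Lemma \ref{lem:apriori}:
\begin{equation}\label{eq:stop}
\big|L_{\bar J}(D^2q_{a,j}-\bar H)\big|\le C\tau^2,\qquad|u_n-q_{a,j}|\le C\tau^2r_j^2\ \mbox{ on }B_{r_j}(a).
\end{equation}
By the weak type inequality for the maximal function, the points that stop because of (A) have outer measure at most $C\eta^{-2}\sigma_n[B_{2r}(\bar x)]$. This tends to $0$ by \eqref{eq:sigman}.

\step3 \emph{The points of $B_{r/4}(\bar x)$ that stop because of {\rm(B)} have outer measure at most $C\tau^2r^d$.} To see this we mollify $u_n$ at the stopping scale. Fix an integer $m$, and let $\ell_0(x)\ge r_m$ be the distance in $\R^{d+1}$ from $(x,0)$ to the set $\{(a,r_{j(a)\wedge m}):a\in B_r(\bar x)\}$. For each $x\in B_r(\bar x)$ there are $a$ and $j\le j(a)$ with
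\begin{equation}\label{eq:cover}
B_{\ell_0(x)}(x)\subset B_{r_j}(a)\qquad\mbox{and}\qquad r_j\le3\ell_0(x)/\theta .
\end{equation}
Indeed $\ell_0(x)\le r$, so $a=x$ and $j=0$ are suitable if $3\ell_0(x)\ge r$. Otherwise, take $a$ such that $|x-a|$ and $r_{j(a)\wedge m}$ are at most $2\ell_0(x)$, and the largest $j$ with $r_j\ge3\ell_0(x)$.

The regularized distance \cite[Chapter VI, Theorem 2]{S} is a smooth function $\ell$ with $\ell_0/C\le\ell\le\ell_0$, $|\nabla\ell|\le C$ and $|D^2\ell|\le C/\ell$, where $C$ only depends on $d$. Let $\phi$ be smooth and supported in the unit ball, with integral $1$ and vanishing moments of orders $1$ and $2$. Set
$$\tilde u(x):=\int u_n(x')\,\ell(x)^{-d}\,\phi\Big(\frac{x'-x}{\ell(x)}\Big)dx' .$$
This operation preserves quadratic polynomials. Its kernel is bounded by $C\ell^{-d}$, and the second derivatives of the kernel in $x$ are bounded by $C\ell^{-d-2}$. We apply it to $u_n-q_{a,j}$, with $a,j$ as in \eqref{eq:cover}. By \eqref{eq:stop}, for $x\in B_r(\bar x)$,
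\begin{equation}\label{eq:moll}
|\tilde u(x)-u_n(x)|\le C\tau^2\ell_0(x)^2,\qquad|D^2\tilde u(x)-D^2q_{a,j}|\le C\tau^2 .
\end{equation}
Hence $v:=\tilde u-\bar q$ satisfies $|L_{\bar J}D^2v|\le C\tau^2$ and $|v|\le C\tau^2r^2$ on $B_r(\bar x)$. The interior $H^2$ estimate for $L_{\bar J}$ gives
\begin{equation}\label{eq:H2}
\int_{B_{r/2}(\bar x)}|D^2v|^2\le C\tau^4r^d .
\end{equation}
Now let (B) fail at $a\in B_{r/4}(\bar x)$ for $j=j(a)\le m$. Then $j\ge1$, as $|b_a|\le C\eta$, and so $B_{r_j}(a)\subset B_{r/2}(\bar x)$. On $B_{r_j}(a)$ we have $\ell_0\le2r_j$, hence $|\tilde u-q_{a,j}|\le C\tau^2r_j^2$ by \eqref{eq:stop} and \eqref{eq:moll}. We integrate the identity $D^2q_{a,j}-\bar H=D^2v-D^2(\tilde u-q_{a,j})$ against $r_j^{-d}\phi((\cdot-a)/r_j)$, with two integrations by parts in the last term:
$$\tau<|D^2q_{a,j}-\bar H|\le Cr_j^{-d}\int_{B_{r_j}(a)}|D^2v|+C\tau^2 .$$
For small $\tau$, the maximal function of ${\bf1}_{B_{r/2}(\bar x)}|D^2v|$ is therefore at least $\tau/C$ at $a$. By \eqref{eq:H2} and the $L^2$ maximal inequality, these points have outer measure at most $C\tau^2r^d$. They form a set that increases with $m$, and the claim follows by letting $m\to\infty$.

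\step4 \emph{The points that never stop.} Let $j(a)=\infty$, $t:=r_j/2$ and $q:=q_{a,j}$. By Lemma \ref{lem:apriori}, $(u_n,q)$ is $C\tau$-localized on $B_t(a)$. As the second marginal of $\Pi_n$ is $g\,dy$,
$$\int_{B_{(1-C\tau)t}(a)}\rho_i(J_zq)\,dz\le\Pi_n[B_t(a)\times U_i]\le\int_{B_{(1+C\tau)t}(a)}\rho_i(J_zq)\,dz .$$
By (B), $\rho_i(J_zq)=\rho_i(\bar J)+O(\tau)=(\lambda_if)(a)+O(\tau)$ in these integrals. By (A), we may replace $\Pi_n$ by $\P_n'$ with an error of at most $C\eta^2t^d$. Let $\beta_{n,i}\le f$ be the density of $\P_n'[\,\cdot\times U_i]$. Letting $j\to\infty$, we get $|\beta_{n,i}-\lambda_if|\le C\tau$ at $a$, provided $a$ is a Lebesgue point of $\beta_{n,i}$. With Steps 2 and 3, this gives
$$\limsup_n\int_{B_{r/4}(\bar x)}|\beta_{n,i}-\lambda_if|\le C\tau r^d .$$
On $\Xc$, the measures $(\P_n)_x[U_i]\,\mu_n(dx)-\beta_{n,i}\,dx$ and $\mu_n-f\,dx$ tend to $0$ in total variation. Moreover $\dd((\P_n)_x,\P_x)\le\eps+2\sum_i|(\P_n)_x[U_i]-\lambda_i(x)|$. For $\tau$ small enough, we obtain \eqref{eq:goal} with $B=B_{r/4}(\bar x)$ and all small $r$. \ep

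\subsection{Open sets of marginals with many maps}\label{ss:maps}

\no{\bf Proof of Theorem \ref{thm:maps}.}

\step1 We build the reference marginals as in \cite[Theorem 2.2 (ii)]{DMloc}. Take a chart as small as we wish, a constant $M$ with $c_{xx}<MI$ on $\Xc\times\Yc$, and
$$u(x):=p_0^t(x-x_0)+\tfrac M2|x-x_0|^2\,(1,0,\dots,0).$$
Its jet at $x_0$ is elliptic. After shrinking $\Xc$, the maps $T_i:=Y_i(\cdot,\nabla u)$ are smooth diffeomorphisms near $\Xc$, with $T_i(\Xc)\subset\interior U_i$. As $x_0\in\interior\conv\{y_1,\dots,y_k\}$, we may also assume that there are smooth $\lambda_i>0$ near $\Xc$ with $\sum_i\lambda_i\hat T_i=\hat x$. Let $\mu$ have a smooth density which is positive exactly on $\interior\Xc$. Let $\P:=\mu(dx)\sum_i\lambda_i(x)\delta_{T_i(x)}(dy)$, and let $\nu$ be its second marginal, which has a smooth density.

All the points of $\interior\Xc$ are regular. For $y\in\Yc$, the function $u\cdot\hat y-c(\cdot,y)$ is strictly convex on $\Xc$, so $x$ is the only contact point of $T_i(x)$. Thus $u$ is a potential of $\P$, and by Lemma \ref{lem:pot}, $\P$ is the only optimal plan in $\Mc(\mu,\nu)$.

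\step2 Let $\|\mu_n-\mu\|+\|\nu_n-\nu\|\to0$, and let $\P_n\in\Mc(\mu_n,\nu_n)$ be optimal. Since $\mu_n[\Xc^c]+\nu_n[\Yc^c]\to0$, Lemma \ref{lem:trim} gives optimal plans $\P_n'\le\P_n$ on $\Xc\times\Yc$ such that the mass of $\P_n-\P_n'$ tends to $0$. Any limit point of $(\P'_n)$ belongs to $\Mc(\mu,\nu)$. It has a potential, namely a limit of normalized potentials of the $\P_n'$, so it is optimal. Therefore $\P_n\to\P$ weakly, and Theorem \ref{thm:stab} applies.

A probability measure supported by fewer than $k$ points gives no mass to one of the $U_i$. Its distance to $\P_x$ is then bounded below by a positive constant, uniformly in $x\in\Xc$. So the $\mu_n$-measure of the points where $\supp(\P_n)_x$ has fewer than $k$ elements tends to $0$. \ep

\no{\bf Proof of Corollary \ref{cor:line}.} Optimal plans exist by compactness, so (ii) implies (i). By Theorem \ref{thm:maps}, (i) implies (iii). Suppose that (ii) fails for an optimal plan $\P$. We construct a transversal configuration with $k+1$ targets.

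\step1 We find $x$ and $y_0<\dots<y_k$, with $y_0<x<y_k$, such that $c_x(x,\cdot)$ is not affine but agrees with an affine function at these points. This is an instance of \cite[Theorem 2.2 (i)]{DMloc}, for which we give a short argument.

We use the duality of Beiglb\"ock, Nutz \& Touzi \cite[Sections 6 and 7]{BNT}, for a cost which is bounded on the convex hull of the supports. Outside the diagonal, $\P$ is carried by countably many products of intervals $I\times I'$. On each of them there are dual functions $u,\psi$ with $\Delta\ge0$ everywhere and $\Delta=0$, $\P$-a.e. By analyticity, $c_x(x,\cdot)$ is affine for at most countably many $x$. As $\mu$ is atomless, in one of these products there are uncountably many other $x$ for which $\Delta(x,\cdot)$ vanishes at some points $y_0<\dots<y_k$ with $y_0<x<y_k$. Choose one such tuple for each $x$.

Since this family is uncountable, one of its elements $(x,y_0,\dots,y_k)$ is the limit of elements $(x^n,y_0^n,\dots,y_k^n)$ with $x^n\ne x$. The vectors $b_n:=(u(x^n)-u(x))/|x^n-x|$ satisfy
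$$b_n\cdot\hat y_j\ge\frac{c(x^n,y_j)-c(x,y_j)}{|x^n-x|},\qquad b_n\cdot\hat y_j^n\le\frac{c(x^n,y_j^n)-c(x,y_j^n)}{|x^n-x|}.$$
The affine functions $b_n\cdot\hat y$ are uniformly bounded below on $[y_0,y_k]$ and above on $[y_0^n,y_k^n]$, so $(b_n)$ is bounded. Take a convergent subsequence along which $x^n-x$ has constant sign. In the limit we get $p$ with $c_x(x,y_j)=p\hat y_j$ for all $j$.

\step2 We make these zeros simple. The function $\phi(y):=c_x(x,y)-p\hat y$ is analytic and non-zero. So each $y_j$ is a change of sign, a strict local minimum, or a strict local maximum. Split the $y_j$ into the groups $\{y_j<x\}$ and $\{y_j\ge x\}$. In each group, we favor the minima if they are at least as numerous as the maxima, and the maxima otherwise. Choose an affine function $l$ which is positive on a group whose minima are favored, and negative on a group whose maxima are favored.

For small $t>0$, the function $\phi-tl$ has a zero near each change of sign, and a zero on either side of each favored extremum. Each group thus produces at least as many zeros as it has elements. These zeros differ from $x$. They are simple, because the critical points of $\phi/l$ are isolated. The first group gives a zero on the left of $x$. The second group contains a change of sign or a favored extremum on the right of $x$, or else $x$ itself is a favored extremum. In both cases it gives a zero on the right of $x$. We keep $k+1$ of these zeros, with at least one on each side of $x$, and obtain a transversal configuration. \ep

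\section{Results for some explicit cost functions}\label{sect:examples}

\subsection{On the line}

Let $c=\sin(8xy)$, which is one of the test cases of \cite{DM}. The function $c_x(\frac34,y)=8y\cos(6y)$ has simple zeros at $0$, $\pm\frac\pi{12}$ and $\pm\frac\pi4$. They surround $\frac34$, because $\frac\pi4>\frac34$. By Theorem \ref{thm:maps}, five maps are needed on an open set of marginals on $[-1,1]$. This set contains pairs with smooth positive densities on the whole interval, obtained by mixing both marginals with a little of the uniform law. On $\R$ we may use as many zeros of $\cos(6y)$ as we wish, so no finite number of maps is sufficient for generic marginals.

For $c=\pm(y-x)^4$, take $x_0=0$. The equation $y^3=7y-6$ has the simple roots $-3$, $1$ and $2$, so three maps are needed on an open set of marginals. In contrast, if $c_{xyy}>0$, no line meets the graph of $c_x(x,\cdot)$ three times, in agreement with \cite{BJ,HT}.

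\subsection{In higher dimension}

The planar experiment of \cite{DM} uses $c=x_1(y_1^2+2y_2^2)+x_2(2y_1^2+y_2^2)$. The gradient $c_x$ takes the same value at the four points $(\pm\frac12,\pm\frac12)$, where $\det c_{xy}=-12y_1y_2\ne0$. These points surround $(\frac14,0)$. Kernels with four or more points, such as the one observed in that experiment, therefore occur for an open set of marginals.

Finally let $c=\pm|x-y|$, $d\ge2$, $x_0=0$, and $M:={\rm diag}(1,\dots,d)$. For $b=0$, the equation $y/|y|=My+b$ has the $2d$ solutions $\pm e_j/j$, where $(e_j)$ is the canonical basis. The Jacobian matrix $j(I-e_j\otimes e_j)-M$ is invertible there. These solutions thus persist for a small $b$ with non-zero coordinates, and $0$ remains in their convex hull. Each of them has coordinates $y_l=b_l/(s-l)$ with $s=1/|y|$, so distinct solutions have distinct values of $s$. By Cauchy's determinant formula, any $d$ of them are linearly independent, and so they surround $0$. Hence $2d$ maps are needed on an open set of marginals. The conjecture of \cite{GKL}, refuted in \cite{DMloc} for particular marginals, cannot be rescued by a genericity assumption in total variation.

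\end{document}
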